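# Sharp Mobility Thresholds for Pricing Selfish Aloha Nodes in Poisson Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hanawal, Altman and Baccelli found a price per transmission that makes the social optimum of a Poisson Aloha network a symmetric equilibrium among delay minimizing nodes. The same price supports bad equilibria, and they left open how the good one is reached. We determine the outcome when, in every slot, the nodes make independent Gaussian excursions of range $d$ from fixed Poisson homes in the plane. We assume Rayleigh fading, no noise and a path loss exponent $\beta>2$, and we treat all pure Nash equilibria, symmetric or not.

Let the normalized density $N$ tend to infinity, with $d=N^s$ and $s\ge0$. At that price, if $s>\max\{2/(\beta-2),1/2\}$, every equilibrium gives all but a vanishing fraction of the nodes the optimal delay $(1+o(1))eN$. If $s$ is below this exponent, every equilibrium gives all but a vanishing fraction a delay of at least $e^{(1-o(1))N}$. For $\alpha$-fair utilities with $\alpha>1$, a power tariff of degree above $\alpha-1$ (and at least one) has the smaller threshold $1/(\beta-2)$. Below that exponent, no payment scheme with polynomially bounded bills prevents the collapse.

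**Index Terms:** Game Theory; Mobile Ad hoc Networks; Pricing; Equilibrium Selection; Stochastic Geometry; Percolation

## I. INTRODUCTION

In this paper we ask when a price can make the selfish users of a large wireless network share the channel efficiently. Hanawal, Altman and Baccelli [1] studied this question for Aloha on a Poisson point process. In their delay game, each node chooses its Medium Access Probability (MAP) and pays in proportion to it. They found the price at which the best common MAP is a symmetric Nash equilibrium.

However, a node that suffers more collisions responds by transmitting more often. In a dense network the same price therefore also supports inefficient equilibria. How the favorable equilibrium could be reached is left open in [1, Sec. VI].

The utilities in [1] are averaged over the node locations, so that all nodes face the same network. We keep that description of a single slot, but attach each node to a place. Our assumptions are:

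- Nodes have fixed homes, which form a Poisson point process in the plane.
- In each slot, a node is displaced from its home by an independent Gaussian vector of scale $d$, the *mobility range*.
- Sources are saturated and use Aloha. Reception is decided by the signal to interference ratio, with Rayleigh fading and path loss exponent $\beta>2$.
- Each node chooses its own MAP, in response to its own probability of success.

The model of [1] corresponds formally to $d=\infty$. Let $N>1$ be the density, normalized so that the best common MAP in [1] is $1/N$. We consider $\alpha$-fair utilities with $\alpha>1$, and a charge proportional to the $m$th power of the MAP, with $m\ge1$. The delay game of [1] is the case $\alpha=2$, $m=1$. The *nominal price* is the one that makes $1/N$ a symmetric equilibrium at $d=\infty$.

Our findings are listed below. They hold almost surely, for all pure equilibria at once, and for all but a vanishing fraction of the nodes.

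1. **A large finite range removes the bad equilibria.** At a fixed density, as $d\to\infty$, equilibria are confined between the global minimizers of an explicit potential. If $m\ge\alpha-1$, the nominal price selects the social optimum and the price of anarchy tends to one. If $m<\alpha-1$ and the density is high, it selects the state in which nodes always transmit. The delay game lies exactly on the boundary.

2. **The range needed has a sharp exponent.** Let $d=N^s$ with $s\ge0$, let $N\to\infty$, and use the nominal price. For $m=\alpha-1$, the critical exponent is $\max\{2/(\beta-2),1/2\}$. For $m>\alpha-1$, it is $1/(\beta-2)$. Above the critical exponent the delay is $(1+o(1))eN$, which is optimal. Below it the delay is at least $e^{(1-o(1))N}$.

3. **The exponent $1/(\beta-2)$ cannot be improved with polynomial bills.** Below it, the collapse occurs under every payment scheme whose bills are bounded by a power of $N$. This holds even if the bills depend on all homes and all actions.

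For example, take $\beta=4$. The linear price of [1] needs a range of about $N$, while a quadratic tariff needs about $\sqrt N$.

**Related Work:** The bipolar model is from [2]. Baccelli and Błaszczyszyn [3] showed that local delays behave differently in static and in highly mobile networks, and asked about moderate mobility. Gong and Haenggi [4] studied the local delay under finite mobility, and we borrow their model of displacements around home locations. These works take the MAP as given. Location dependent MAPs are studied in [5] for cooperative nodes, and Aloha games on finite graphs in [6].

The principle that local interaction selects among equilibria is known; see Morris [7]. The closest result to our first finding is by Pęski [8]. He shows that all equilibria of a binary coordination game with random payoffs, on a planar lattice with finite range, are close to the maximizer of an integral. Our proofs follow the same plan: a rare seed starts a front, which travels through a percolating set of regular blocks. Falgas-Ravry and Sarkar [9] use a related block argument for bootstrap percolation. Our potential, and the integration against a monotone front that produces it, follow [8] and the area criterion of Kudekar, Richardson and Urbanke [10] for spatially coupled recursions.

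In [8] and [10] the nonlinearity is fixed and there is a single averaging kernel. Here the ratio between the competing actions diverges, and in the delay game the potential difference between them vanishes. Moreover, interference is averaged with a different kernel than a node's own position, and that kernel has a heavy tail. We show that this mismatch favors congestion, and we estimate its effect up to logarithmic factors. To our knowledge, the boundary $m=\alpha-1$ and both mobility exponents are new.

Section II sets up the model. Section III treats the team problem, and Section IV defines the game. Section V introduces fronts and states the selection theorem. Section VI gives the mobility thresholds, and Section VII the price of anarchy. Section VIII concludes. The longer proofs are in the Appendices.

## II. MODEL AND SETUP

The homes $\{Z_i\}$ form a Poisson point process of intensity $\lambda$ in $\mathbb R^2$. In each slot, the receiver of node $i$ is at $Z_i+d\xi_i$, where $\xi_i$ is a standard Gaussian vector and $d\ge1$. Its transmitter is at distance $r$ from the receiver, in a uniform direction, and is active with probability $p_i$. Displacements, directions, access decisions and fading variables are all independent, across nodes and across slots. The positions in any one slot thus form a Poisson bipolar network.

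Powers are equal, fading is Rayleigh, the path loss is $|x|^{-\beta}$, and there is no noise. A packet is received if its signal to interference ratio exceeds $T$. Given the positions, an active interferer at offset $x$ multiplies the success probability by $1-g(x)$, where
$$g(x)=\frac1{1+|x|^\beta/(Tr^\beta)} .$$
The constant $C=\int g$ is the one used in [1]. The parameters $\beta,T,r$ are fixed throughout. We put $N=\lambda C$ and assume $N>1$. We call $u_i=Np_i\in[0,N]$ the *load* of node $i$, and $u=(u_i)$ a *profile*.

From now on, homes are measured in units of $d$, so that their intensity is
$$n=\lambda d^2=Nd^2/C.$$
Let $\varphi$ be the density of a standard Gaussian vector $\xi$. Let $\zeta$ be the sum of a vector with density $g/C$ and an independent uniform vector of length $r$. Let $K$ be the density of $\xi+\zeta/d$, with $\xi$ and $\zeta$ independent. Averaging over one slot, with the homes fixed, gives the success probability of node $i$:
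$$q_i(u)=\int\varphi(y-Z_i)\prod_{j\ne i}\Big(1-\frac{u_j}{n}K(y-Z_j)\Big)\,dy. \tag{1}$$
It is almost surely positive, and it is nonincreasing in $u$. The goodput of node $i$ is $p_iq_i$. Its *delay*
$$t_i=\frac1{p_iq_i}=\frac N{u_iq_i}$$
is the mean number of slots it needs to deliver a packet.

The vector $\zeta$ is rotation invariant, with density of order $(1+|x|)^{-\beta}$. Hence, uniformly in $d\ge1$,
$$0<K(x)\le\min\{1,c|x|^{-\beta}\},\qquad |\nabla K|\le1,\qquad H(z):=\mathbb P(\zeta_1/d>z)\asymp(1+dz)^{2-\beta}\quad(z\ge0). \tag{2}$$
Here $\zeta_1$ is the first coordinate of $\zeta$. The letter $c$ denotes positive constants, large or small, that may change from one occurrence to the next.

The *upper* and *lower average* of a quantity are the limsup and liminf of its mean over the nodes with homes in a growing square centered at the origin. The *fraction* of a set of nodes is the upper average of its indicator.

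## III. ACCESS CONTROL: THE TEAM CASE

At $d=\infty$, a common load $v$ gives $q=e^{-v}$. The best common load is then $v=1$, with delay $eN$ [1]. For large $d$, an operator who knows all the homes can do no better. The proof is in Appendix A.

**Proposition 1.** *As $d\to\infty$, uniformly in $N>1$, the following hold almost surely. Every profile has lower average delay at least $(1-o(1))eN$. The profile $u\equiv1$ has average delay $(1+o(1))eN$.*

## IV. ACCESS CONTROL: THE SELFISH CASE

Fix $\alpha>1$ and $m\ge1$. Given a price $\rho>0$, node $i$ chooses $p_i\in[0,1]$ to maximize
$$\frac{(p_iq_i)^{1-\alpha}}{1-\alpha}-\frac{\rho}{m}\,p_i^m. \tag{3}$$
For $\alpha=2$ and $m=1$ this is $-t_i-\rho p_i$, the delay based utility of [1].

**Definition 1.** Given the homes, an *equilibrium* is a profile in which every $p_i$ maximizes the utility of node $i$ given the other MAPs. No symmetry or stationarity is required.

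The utility (3) is strictly concave in $p_i$, and $q_i$ does not depend on $p_i$. Define
$$\nu=\frac m{\alpha-1},\qquad A=N^{1+\nu}\rho^{-1/(\alpha-1)},\qquad a(v)=Av^{-1-\nu}.$$
By the first order condition, $u$ is an equilibrium if and only if
$$u_i=f(q_i(u))\ \text{ for all } i,\qquad f(q)=\min\{N,(A/q)^{1/(1+\nu)}\}. \tag{4}$$
We set $f(q)=N$ for $q\le0$. For $v\in(0,N]$, we have $f(q)\ge v$ exactly when $q\le a(v)$.

**Lemma 1.** *Almost surely there are a least and a greatest equilibrium. Every limit point of simultaneous best response iterations, from any initial profile, lies between them.*

*Proof.* This is the usual monotone iteration [12]. The best response map is order preserving. It is continuous under pointwise convergence, by dominated convergence, since $\sum_jK(y-Z_j)<\infty$. Its iterates from $u\equiv0$ and from $u\equiv N$ therefore converge to fixed points, and they enclose the iterates from any other profile. ∎

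The bounds that we prove on $u_i$ and $q_i$ in this game thus also apply to these limit points.

At $d=\infty$, the symmetric equilibria solve $v=f(e^{-v})$. The optimal load $v=1$ is a solution when $A=1/e$, that is, at the *nominal price*
$$\rho^*=e^{\alpha-1}N^{\alpha+m-1}.$$
In the delay game, $\rho^*=eN^2$ is the price found in [1]. For $N\ge4$ it has two further symmetric equilibria: $v\approx3.51$, and $v=N$, whose delay is $e^N$.

The choice among such solutions is governed by the potential
$$W(v)=\frac A\nu v^{-\nu}-e^{-v},\qquad W'(v)=e^{-v}-a(v). \tag{5}$$
Minimizers of $W$ are always taken over $(0,N]$.

**Lemma 2.**

1. *A minimizer of $W$ is either $N$ or the root of $v^{1+\nu}e^{-v}=A$ in $(0,1+\nu]$. The minimizer is unique for all prices except at most one.*
2. *If $\rho=\rho^*$ and $\nu\ge1$, the unique minimizer is $1$.*
3. *If $\rho=\rho^*$ and $\nu<1$, then $W>0$ on $(0,\infty)$, and for large $N$ the unique minimizer is $N$.*

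*Proof.* The sign of $W'$ is that of $v^{1+\nu}e^{-v}-A$, which increases up to $v=1+\nu$ and then decreases. This identifies the two candidates. For $v<N$, the difference $W(v)-W(N)$ is strictly increasing in $A$, so they tie for at most one price.

Now let $A=1/e$, so that $W'<0$ on $(0,1)$. If $\nu\ge1$ and $v>1$, then
$$W(v)-W(1)\ \ge\ \int_1^v\big(e^{-z}-e^{-1}z^{-2}\big)\,dz=\frac{e^{-1}-ve^{-v}}{v}>0. \tag{6}$$
If $\nu<1$, then $v^\nu e^{-v}\le\nu^\nu e^{-\nu}<1/(e\nu)$, so $W>0$. Since $W(N)\to0$ as $N\to\infty$, the last claim follows. ∎

For $\nu=1$, the first inequality in (6) is an equality. The potential then prefers the load $1$ precisely because that load maximizes the throughput $ve^{-v}$. But it prefers it to the load $N$ only by about $1/(eN)$.

## V. EQUILIBRIUM SELECTION

We work in one of two regimes:

- **(R1)** $\lambda$ and $\rho$ are fixed, and $d\to\infty$.
- **(R2)** $d=N^s$ for a fixed $s\ge0$, $\rho=\rho^*$, and $N\to\infty$.

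In both, $A$ is constant and $M=Nd$ tends to infinity. Note that $M/C\le n\le M^2/C$. Put $\ell=\log M$. Constants do not depend on $M$, and all estimates are for large $M$. A quantity is *polynomial* if it lies between $M^{-c}$ and $M^c$ for some $c$. It is *negligible*, written $o_*$, if it is $O(M^{-c})$ for every $c$.

The continuum version of (1) is
$$Q[U]=\varphi*e^{-K*U},\qquad U:\mathbb R^2\to[0,N].$$
On a function $w$ of one coordinate it acts as $Q[w]=k*e^{-\gamma*k*w}$, where $k$ is the standard Gaussian density on $\mathbb R$ and $\gamma$ is the law of $\zeta_1/d$.

**Definition 2.** Let $0<b\le N$, and let $\delta\le1/4$ be polynomial. A *front* of level $b$ and margin $\delta$ is a nondecreasing function $w$ on $\mathbb R$ that satisfies one of the following, for some polynomial $L$ and $\tau\le1$.

- *Lower front:* $w=0$ on $(-\infty,0)$, $w=b$ on $[L,\infty)$, and $w\le f\big((1+\delta)Q[w]+\tau\big)$.
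- *Upper front:* $w=b$ on $(-\infty,-L]$, $w=N$ on $(0,\infty)$, and $w\ge f\big((1-\delta)Q[w]-\tau\big)$.

A single front constrains all equilibria of the random network, provided that its margin exceeds the Poisson fluctuations. This is proved in Appendix B.

**Proposition 2.** *Let $f:\mathbb R\to(0,N]$ be any nonincreasing function, and let $\kappa>0$ be fixed. Suppose there is a front for $f$, of level $b$ and margin $\delta$, with $\delta^2n\ge M^{2\kappa}$. For an upper front, suppose also that $\delta d^2\ge M^\kappa$. Then almost surely there is a set of nodes, of fraction at most $\exp(-M^\kappa)$, such that the following holds for every node $i$ outside it.*

- *Lower front: every profile with $u_j\ge f(q_j)$ for all $j$ has $u_i\ge b$ and $-\log q_i\ge b-\delta(1+b)$.*
- *Upper front: every profile with $u_j\le f(q_j)$ for all $j$ has $u_i\le b$ and $-\log q_i\le b+\delta(1+b)$.*

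The next two lemmas, proved in Appendices C and D, construct fronts for the function $f$ of (4). The mismatch between $K$ and $\varphi$ enters through
$$\Delta=\max\{Nd^{2-\beta},\,d^{-2}\}. \tag{7}$$
The first term is the interference that a congested region sends beyond the range of its nodes. The second is the local smoothing caused by $\zeta/d$.

**Lemma 3.** *Suppose that, for some polynomial $\sigma$,*
$$\int_v^b\big(a(z)-(1+2\delta)e^{-z}\big)\,dz\ge\sigma(b-v)\qquad\text{for all } v\in(0,b).$$
*Then there is a lower front of level $b$ and margin $\delta$.*

**Lemma 4.** *Suppose that $b<N$, that $\Delta\le\delta M^{-\kappa}$ for a fixed $\kappa>0$, and that, for some polynomial $\sigma$,*
$$\int_b^v\big((1-3\delta)e^{-z}-a(z)\big)\,dz\ge\sigma(v-b)\qquad\text{for all } v\in(b,N].$$
*Then there is an upper front of level $b$ and margin $\delta$.*

**Theorem 1.** *Fix $\lambda$ and $\rho$, and let $v_-\le v_+$ be the smallest and largest minimizers of $W$. For every $\varepsilon>0$ and every sufficiently large $d$, almost surely there is a set of nodes of fraction at most $\varepsilon$ outside which, in every equilibrium,*
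$$u_i\in[v_--\varepsilon,\,v_++\varepsilon]\qquad\text{and}\qquad-\log q_i\in[v_--\varepsilon,\,v_++\varepsilon].$$

*Proof.* Take $\delta=d^{-\min\{1,\beta-2\}/2}$. The conditions on $\delta$ in Proposition 2 and Lemma 4 then hold for a small $\kappa$.

Since $W'$ has at most two zeros, any fixed $b<v_-$ close enough to $v_-$ has $W'(b)<0$ and $W>W(b)$ on $(0,b)$. Thus $W(v)-W(b)\ge c(b-v)$ on $(0,b)$. As $\delta\to0$, Lemma 3 gives a lower front of level $b$.

If $v_+<N$, Lemma 4 gives in the same way an upper front of level slightly above $v_+$. If $v_+=N$, then $w\equiv N$ is an upper front of level $N$. Apply Proposition 2 to the two fronts. ∎

## VI. CRITICAL MOBILITY

Theorem 1 does not say how large $d$ must be. We now let $d=N^s$ and $N\to\infty$, and we define
$$s_0=\frac1{\beta-2},\qquad s_1=\max\Big\{\frac2{\beta-2},\frac12\Big\}.$$

**Definition 3.** The network is *efficient* if, for every $\varepsilon>0$ and all large $N$, almost surely there is a set of nodes of fraction at most $\varepsilon$ outside which every equilibrium satisfies
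$$|u_i-1|\le\varepsilon,\qquad |t_i/(eN)-1|\le\varepsilon .$$
It *collapses* if, in the same sense, every equilibrium satisfies
$$p_i\ge1-\varepsilon,\qquad t_i\ge e^{(1-\varepsilon)N}.$$

**Theorem 2.** *Let $\alpha>1$, $m\ge1$, $\rho=\rho^*$ and $d=N^s$ with $s\ge0$. The network behaves as follows.*

| Tariff | Collapses | Is efficient |
|---|---|---|
| $m>\alpha-1$ | if $s<s_0$ | if $s>s_0$ |
| $m=\alpha-1$ (includes the delay game of [1]) | if $s<s_1$ | if $s>s_1$ |
| $m<\alpha-1$ | for every $s$ | never |

At $s=s_1$, the mismatch $\Delta$ has the same order $1/N$ as the potential difference in (6). For $m=\alpha-1$ and $s<s_1$, the network collapses although the potential prefers the optimum. Lemma 3 cannot show this. The main step is the following lemma, proved in Appendix E.

**Lemma 5.** *In regime (R2), let $\nu=1$ and $s_0\le s<s_1$, so that $\Delta=N^{-1+4\kappa}\le1$ for some $\kappa>0$. Then there is a lower front of level $N$ and margin $\delta=\Delta N^{-\kappa}$.*

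Below $s_0$, the form of the tariff is irrelevant.

**Theorem 3.** *Let $\alpha>1$ and $d=N^s$ with $0\le s<s_0$, and let $\Lambda$ be a fixed positive power of $N$. Replace the charge in (3) by any bill with values in $[0,\Lambda]$. The bill may depend on the node, on all the homes and on the whole profile. Then the network collapses, and the exceptional set of nodes does not depend on the bills.*

Theorems 2 and 3 are proved in Appendix F. For $m>\alpha-1$, the bills at the nominal price are polynomial in $N$. Hence $s_0$ is the exact mobility exponent at which polynomial bills become able to make the network efficient.

## VII. PRICE OF ANARCHY

We define the Price of Anarchy (PoA) as the supremum of the upper average delay over equilibria, divided by the infimum of the lower average delay over all profiles. Unlike [1], we regard payments as transfers and do not count them. A limit of the PoA means that, for each $\varepsilon>0$ and each large $d$, it is almost surely within $\varepsilon$ of the stated value.

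**Theorem 4.** *Fix $\lambda$ and a price for which $W$ has a unique minimizer $v$. Then*
$$\lim_{d\to\infty}\mathrm{PoA}=e^{v-1}/v .$$
*If $m\ge\alpha-1$, this limit equals $1$ at the nominal price, for every $N>1$. If $m<\alpha-1$, its infimum over such prices tends to $e^{\nu-1}/\nu>1$ as $N\to\infty$.*

The proof is in Appendix G. In particular, a linear tariff can achieve a limiting PoA of one at all densities if and only if $\alpha\le2$, among $\alpha>1$.

The limit $d\to\infty$ is singular. In the delay game with $d=\infty$, $\rho=\rho^*$ and $N\ge4$, the worst symmetric equilibrium has $e^{N-1}/N$ times the optimal delay. With a large finite range, the corresponding ratio is close to one, although asymmetric equilibria are now allowed.

## VIII. CONCLUSIONS

In the model studied here, mobility decides whether the price of [1] works. Above a critical exponent all equilibria are nearly optimal for almost all nodes, and below it all equilibria are congested. A steeper tariff lowers the exponent to $1/(\beta-2)$, and no polynomially bounded scheme lowers it further.

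We have not settled the boundary value of $s$ in the first two rows of Theorem 2, nor treated non-Gaussian displacements. The proofs use rare configurations, which occur somewhere in an infinite network. They give no bound on the size of a finite network, or on the number of best response rounds, needed to observe the selection.

## APPENDICES

### A. Proof of Proposition 1

Since $\zeta$ is symmetric,
$$K(x)=\varphi(x)\,\mathbb E\big[\cosh(x\cdot\zeta/d)\,e^{-|\zeta|^2/2d^2}\big]\ge\vartheta\varphi(x),\qquad\vartheta=\mathbb E\,e^{-|\zeta|^2/2d^2}\to1.$$
Let $I(y)=n^{-1}\sum_ju_j\varphi(y-Z_j)$. The product in (1) is at most $e^{N/n-\vartheta I(y)}$, and $N/n=C/d^2$.

Sum $u_iq_i$ over the homes in a square of side $L$. Displacements longer than $\sqrt L$ contribute $o(L^2)$. Integrating $Ie^{-\vartheta I}\le1/(e\vartheta)$ over the square enlarged by $\sqrt L$ gives
$$\sum u_iq_i\le nL^2\,\frac{e^{C/d^2}}{e\vartheta}+o(L^2).$$
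The square contains $(1+o(1))nL^2$ homes. The first claim follows from the convexity of $z\mapsto N/z$.

For $u\equiv1$, apply Jensen's inequality to the integral in (1), then Slivnyak's theorem and the Poisson generating functional. The Palm mean of the delay is at most
$$N\exp\int\frac{K}{1-K/n}\le Ne^{1/(1-1/n)}.$$
The ergodic theorem gives the second claim. ∎

### B. Proof of Proposition 2

We treat the two cases together. Put $\delta'=\delta/\ell^3$.

**Step 1: A circular front.** By (2), there is a polynomial $D$ with
$$\mathbb P(|\xi|>D)+N\int_{|z|>D}K\le\tau/8.$$
Consequently, if $U\ge U'$ within distance $2D$ of $x$, then $Q[U](x)\le Q[U'](x)+\tau/8$. Also, every function $Q[U]$ is $1$-Lipschitz.

Choose a polynomial integer $R$ such that
$$R\ge\max\{M,\ 4L+8D,\ 64D^2/\tau\},\qquad NR^{2-\beta}=o(\delta').$$
Let $\chi(x)=R-|x|$ in the lower case and $\chi(x)=|x|-R$ in the upper case. Set $U=w\circ\chi$. Then $U=b$ for $|x|\le3R/4$. For $|x|>R$, $U=0$ in the lower case and $U=N$ in the upper case. We claim that
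$$\big|Q[U](x)-Q[w](\chi(x))\big|\le\tau/4. \tag{8}$$
If $|x|\le R/2$, both functions equal $b$ within distance $2D$ of the point of evaluation. If $|x|>R/2$ and $|z|\le2D$, then
$$\big||x+z|-|x|-z\cdot x/|x|\big|\le 8D^2/R\le\tau/8.$$
Near $x$, the function $U$ thus lies between two planar copies of $w$, shifted by $\pm\tau/8$. The two properties of $Q$ above give (8).

**Step 2: No single home matters.** If $|x-x'|\le1/\ell$, then
$$\varphi(x)\le e^2\varphi(x')+e^{-\ell^2/2}. \tag{9}$$
To see this, distinguish $|x|\le\ell$ from $|x|>\ell$. The same inequality holds for $k$ and, by convolution, for $K$.

The function $U$ is radially monotone and constant near the origin. So each $z$ belongs to a closed disc of diameter $1/\ell$ on which $U\ge U(z)$. Averaging (9) over this disc gives, for all $y,z$,
$$U(z)K(y-z)\le c\ell^2\big(1+K*U(y)\big). \tag{10}$$

**Step 3: Regular blocks.** Tile the plane by square blocks of side $R$. Use as *centers* the points of the square grid of spacing $1/\lceil4/\tau\rceil$. For a center $x$ in a block $B$, and for $|y-x|\le2R$, put
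$$\mu=K*U(y-x),\qquad h=\delta'(1+\mu),\qquad S=\frac1n\sum_jU(Z_j-x)K(y-Z_j).$$
The sum runs over the homes in the $9\times9$ array of blocks centered at $B$. Let $\omega_j$, for $j\in\mathbb Z^2\setminus\{0\}$, be probability weights proportional to $|j|^{-\beta}$. Writing $\#$ for the number of homes, put
$$Y_B=\frac1{nR^2}\sum_j\omega_j\,\#(B+Rj).$$
By (2), the homes outside the array would add at most $cNR^{2-\beta}Y_B$ to $S$. In particular $|\mathbb ES-\mu|=o(\delta')$.

In the lower case, call $B$ *regular* if $S\ge\mu-h/2$ for all such $x,y$. In the upper case, call it regular if $S\le\mu+h/2$ for all such $x,y$, and $Y_B\le2$. As an event about the homes, regularity is increasing in the lower case and decreasing in the upper case.

By (10), each term of $S$ is at most $c\ell^2(1+\mu)/n$. Bernstein's inequality for Poisson sums gives
$$\mathbb P(|S-\mathbb ES|>h/8)\le2\exp(-c\delta'^2n/\ell^2)\le2\exp(-cM^{2\kappa}/\ell^8).$$
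Except with probability $e^{-cnR^2}$, the array contains at most $162nR^2$ homes. Then $S$ and $\mu$ have polynomial Lipschitz constants in $y$. Take a union bound over the centers and over a polynomially fine net of points $y$. The condition on $S$ fails with probability at most $\exp(-M^{3\kappa/2})$. The blocks split into 81 classes, within each of which these failures are independent.

For a finite set $\mathcal A$ of blocks, $nR^2\sum_{B\in\mathcal A}Y_B$ is a combination of independent block counts. Its coefficients lie in $[0,1]$ and sum to $|\mathcal A|$. Since $e^z-1\le(e-1)z$ on $[0,1]$, Chernoff's bound gives
$$\mathbb P(Y_B>2\text{ for all }B\in\mathcal A)\le e^{-(3-e)nR^2|\mathcal A|}.$$
If all blocks of $\mathcal A$ are irregular, at least half of them fail the same condition. Summing over the subsets of $\mathcal A$ yields
$$\mathbb P(\text{all blocks of }\mathcal A\text{ are irregular})\le\exp(-M^{5\kappa/4}|\mathcal A|). \tag{11}$$

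**Step 4: Moving the front.** Let $x$ be a center in a regular block, and let $u^x$ be the profile $u^x_j=U(Z_j-x)$. For $|y-x|\le2R$, let $\Pi$ be the product in (1) for this profile.

In the lower case, $\Pi\le e^{-\mu+h}$. Indeed, $1-z\le e^{-z}$, and the omitted term $j=i$ is $o(h)$ by (10).

In the upper case, $\Pi\ge e^{-\mu-h}$. Indeed, the distant homes add $o(\delta')$ to $S$. Also, every term $z$ is at most $C/d^2=o(\delta')$, and $-\log(1-z)\le z(1+2z)$ for $z\le1/2$.

If $\mu\le\ell^2$, then $h\le\delta/2$. Otherwise $e^{-\mu+h}$ is negligible. So is $\mathbb P(|\xi|>R-1)$. Therefore, for $|Z_i-x|\le R+1$,
$$\begin{aligned}q_i(u^x)&\le(1+\delta)Q[U](Z_i-x)+o_*&&\text{(lower case)},\\ q_i(u^x)&\ge(1-\delta)Q[U](Z_i-x)-o_*&&\text{(upper case)}.\end{aligned} \tag{12}$$

Call a center $x$ *controlled* if every profile in the statement satisfies $u\ge u^x$ in the lower case, or $u\le u^x$ in the upper case. Let $x$ be a controlled center in a regular block, and let $x'$ be a neighboring center. In the lower case, monotonicity, (12), the Lipschitz bound and (8) give, for $|Z_i-x'|\le R$,
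$$q_i(u)\le q_i(u^x)\le(1+\delta)Q[w](\chi(Z_i-x'))+\tau.$$
Hence $u_i\ge f(q_i(u))\ge U(Z_i-x')$. For the other nodes this inequality is trivial. So $x'$ is controlled. The upper case is the same with the inequalities reversed.

It follows that one controlled center in an edge connected cluster of regular blocks makes all centers of that cluster controlled.

**Step 5: Seeds.** The number of self-avoiding paths of $j$ blocks from a given block, with diagonal steps allowed, is at most $8^j$. By (11), the usual Peierls argument therefore applies. A given block lies in an infinite regular cluster with probability at least $1-c\exp(-M^{5\kappa/4})$. Almost surely there is no infinite path of irregular blocks. Every bounded set is then surrounded by a regular circuit, so the infinite regular cluster is unique.

In the upper case, call $B$ a *seed* if the $3\times3$ array centered at $B$ contains no home. For a center $x\in B$ we then have $u^x\equiv N$, so $x$ is controlled.

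In the lower case, call $B$ a seed if
$$(\#B-1)\,\frac{f(1)}n\min_{|z|\le4R}K(z)\ge\log(2/\tau).$$
All loads are at least $f(1)>0$. So a node within distance $R$ of a center $x\in B$ has $q_i\le\mathbb P(|\xi|>R)+\tau/2\le\tau$. Its load is at least $f(\tau)$, and $f(\tau)\ge b$ by Definition 2. Again $x$ is controlled.

In both cases, being a seed has positive probability and is monotone in the same direction as regularity. The Harris–FKG inequality [13, Thm. 20.4] says that two increasing, or two decreasing, events of a Poisson process are nonnegatively correlated. A given block is thus a seed in the infinite regular cluster with positive probability. By ergodicity, such a block exists almost surely. All centers of the infinite cluster are therefore controlled.

**Step 6: Conclusion.** The exceptional nodes are those with homes outside the infinite cluster. By the ergodic theorem and the Cauchy–Schwarz inequality, their fraction is at most $c\exp(-M^{5\kappa/4}/2)\le\exp(-M^\kappa)$.

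For any other node $i$, take a center $x$ in its block with $|Z_i-x|\le1$. Then $u_i^x=b$, which gives the bound on $u_i$. For $|y-x|\le R/2$ we have $|\mu-b|\le cNR^{2-\beta}\le\delta'$. Since $R\ge M\ge N$, we also have $\mathbb P(|\xi|>R/2-1)\le\delta'e^{-N}$. Integrating the bounds on $\Pi$ from Step 4 gives the bound on $q_i$. ∎

### C. Proof of Lemma 3

We first derive an inequality that is also used for Lemma 5. Put $\theta=1+2\delta$, and assume only that $\theta e^{-b}<a(b)$. Define
$$w_0=b\,\mathbf 1_{[0,\infty)},\qquad w_{j+1}=\mathbf 1_{[0,\infty)}\min\{b,f(\theta Q[w_j])\}.$$
By induction, each $w_j$ is nondecreasing and equals $b$ near $+\infty$, and $w_{j+1}\le w_j$. The limit satisfies $w_\infty\le f(\theta Q[w_\infty])$.

Let $\tau=\delta a(N)/2$. Then $f(\theta q)\le f((1+\delta)q+\tau)$ for all $q\ge0$. This is clear if $\delta q\ge\tau$, and otherwise the right side is $N$. The inequality persists if $\tau$ is decreased. So $w_\infty$ is a lower front, provided that
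$$w_j(L)=b\quad\text{for all } j,\ \text{for one polynomial } L. \tag{13}$$

**A local inequality.** Fix $w=w_j$, a point $x_0\ge0$ and a length $D\ge\ell$. Put
$$v=w(x_0),\qquad v'=w(x_0-2D),\qquad \pi_D=\mathbb P(\xi_1+\zeta_1/d>D),$$
$$I=k*(w-v)^+,\qquad J=\gamma*I,\qquad\Gamma=\int(e^{-I}-e^{-J})\,dI.$$
We claim that
$$\int_v^ba(z)\,dz\le\theta e^{-(1-\pi_D)v'}\big(1-e^{v-b}-\Gamma\big)+o_*, \tag{14}$$
uniformly in $j$ and $x_0$.

For $z\in(v,b)$, let $x(z)=\inf\{x:w(x)\ge z\}\ge x_0$. At $x_0$, and on $[x_0,x(z))$, we have $w_{j+1}\le w<z$, and hence $\theta Q[w]>a(z)$. By continuity, $\theta Q[w](x(z))\ge a(z)$. Moreover,
$$I'(x)=\int_v^bk(x-x(z))\,dz.$$
Since $k$ is even, Fubini's theorem gives
$$\int_v^ba(z)\,dz\le\theta\int_v^bQ[w](x(z))\,dz=\theta\int e^{-\gamma*k*w}\,dI. \tag{15}$$
On $[x_0-D,\infty)$ we have $\gamma*k*w\ge J+(1-\pi_D)v'$. The rest of the line has $dI$-mass at most $N\,\mathbb P(\xi_1\ge D)=o_*$. Finally, $\int e^{-I}dI=1-e^{v-b}$. This proves (14).

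**The sign of $\Gamma$.** Since $\gamma$ is symmetric,
$$J(x)-I(x)=\int_{y>x}H(y-x)\,dI(y)-\int_{y<x}H(x-y)\,dI(y).$$
Write $e^{-I}-e^{-J}=e^{-I}\psi(J-I)+e^{-J}(J-I)$, where $\psi(z)=1-(1+z)e^{-z}\ge0$. Integration gives
$$\Gamma=\int e^{-I}\psi(J-I)\,dI+\iint_{x<y}H(y-x)\big(e^{-J(x)}-e^{-J(y)}\big)\,dI(x)\,dI(y). \tag{16}$$
Both integrands are nonnegative, because $J$ is nondecreasing. So $\Gamma\ge0$. This sign is a continuous form of Landau's inequality for the scores of a tournament [11].

**Proof of (13) under the hypothesis of Lemma 3.** We may assume $\sigma\le1$. Letting $v\to b$ in the hypothesis gives $a(b)-\theta e^{-b}\ge\sigma$. Put $\eta=\sigma^2/\ell$, and choose a polynomial $D\ge\ell$ with $N\pi_D\le\eta$.

One of the points $x_0=2D,4D,\dots,2D\lceil N/\eta\rceil$ has $v-v'\le\eta$. At this point, (14) gives
$$\int_v^ba(z)\,dz\le\theta e^{2\eta}(e^{-v}-e^{-b})+o_*.$$
By the hypothesis, $\sigma(b-v)\le c\eta$, that is, $b-v\le c\sigma/\ell$. Hence $\gamma*k*w\ge b-c\sigma/\ell$ on $[x_0+D,\infty)$, and
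$$\theta Q[w](x_0+2D)\le\theta e^{-b}+c\sigma/\ell\le a(b).$$
Thus $w(x_0+2D)\ge w_{j+1}(x_0+2D)=b$, which proves (13). ∎

### D. Proof of Lemma 4

**Comparison of the kernels.** Let $X=\zeta_1/d$. By (2),
$$\mathbb E\min\{X^2,1\}\le c\ell\Delta,\qquad N\,\mathbb P(|X|>1/\ell)\le c\ell^{\beta-2}\Delta.$$
Since $\cosh z\le1+z^2$ for $|z|\le1$, we have, for $|x|\le\ell$,
$$\mathbb E\big[k(x-X);|X|\le1/\ell\big]=k(x)\,\mathbb E\big[\cosh(xX)e^{-X^2/2};|X|\le1/\ell\big]\le(1+c\ell^3\Delta)k(x).$$
The remaining part of $\gamma*k$ has mass at most $\mathbb P(|X|>1/\ell)+\mathbb P(|\xi_1|>\ell-1)$. For $0\le w\le N$ it follows that
$$\gamma*k*w\le(1+c\ell^3\Delta)\,k*w+c\ell^{\beta-2}\Delta+o_*.$$
Where $k*w\le\ell^2$, the right side exceeds $k*w$ by at most $\delta$. Elsewhere $e^{-k*w}$ is negligible. Hence
$$e^{-\gamma*k*w}\ge(1-\delta)e^{-k*w}-o_*. \tag{17}$$

**Construction.** Now put $\theta=1-2\delta$, and assume $\sigma\le1$. The hypothesis gives $\theta e^{-b}-a(b)\ge\sigma$. Let all $w_j$ equal $N$ on $(0,\infty)$. On $(-\infty,0]$, let
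$$w_0=b,\qquad w_{j+1}=\max\{b,f(\theta Q[w_j])\}.$$
Each $w_j$ is nondecreasing and equals $b$ near $-\infty$, and $w_{j+1}\ge w_j$. The limit satisfies $w_\infty\ge f(\theta Q[w_\infty])$.

For $\tau\le\delta a(N)/2$ we have $f(\theta q)\ge f((1-\delta)q-\tau)$. This is clear if $\delta q\ge\tau$, and otherwise the left side is $N$. It remains to find one polynomial $L$ with $w_j(-L)=b$ for all $j$.

Fix $w=w_j$. Put $\eta=\sigma^2/\ell$, and choose a polynomial $D\ge\ell$ with $N\pi_D\le\eta$. There is a point $x_0\in[-2D\lceil N/\eta\rceil,0]$ such that $v=w(x_0)$ satisfies $w(x_0+2D)\le v+\eta$. Let $I=k*\min\{w,v\}$.

For $z\in(b,v)$, let $x(z)=\inf\{x:w(x)\ge z\}\le x_0$. At $x_0$, and on $(x(z),x_0]$, we have $w_{j+1}\ge z$. By continuity, $\theta Q[w](x(z))\le a(z)$. The identity in (15), together with (17), gives
$$\int_b^va(z)\,dz\ge\theta\int e^{-\gamma*k*w}\,dI\ge(1-3\delta)\int e^{-k*w}\,dI-o_*.$$
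On $(-\infty,x_0+D]$ we have $k*w\le I+\eta+o_*$, and the rest of the line has negligible $dI$-mass. Thus
$$\int_b^va(z)\,dz\ge(1-3\delta)\int_b^ve^{-z}dz-2\eta.$$
The hypothesis yields $v-b\le2\sigma/\ell$. So $\gamma*k*w\le b+3\sigma/\ell$ on $(-\infty,x_0-D]$, and
$$\theta Q[w](x_0-2D)\ge\theta e^{-b}-c\sigma/\ell\ge a(b).$$
Therefore $w(x_0-2D)\le w_{j+1}(x_0-2D)=b$. ∎

### E. Proof of Lemma 5

We use the construction of Appendix C with $b=N$ and $a(z)=e^{-1}z^{-2}$. The condition $\theta e^{-N}<a(N)$ holds for large $N$. We must prove (13).

Fix $w=w_j$ and take $D=\ell$. Since $\Delta\le1$, (2) gives $N\pi_\ell=o(1)$. Inequality (14) then implies that, for every $x_0\ge0$,
$$\frac1v\le\frac2N+\theta(1-\Gamma)\,e^{1-(1-\pi_\ell)v'}. \tag{18}$$
Let $x_*=\inf\{x:w(x)\ge2\}$, which is finite and nonnegative.

**Step 1: Beyond $x_*$ the front is steep.** If $v'\ge2$, then $v'e^{1-v'}\le2/e<3/4$. So (18) gives
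$$\frac1v\le\frac2N+\frac3{4v'}.$$
Iterate this $c\ell$ times, in steps of length $2\ell$, starting from $x_*+1$. We reach a point where $w\ge N/9$. To its right, $\gamma*k*w\ge N/18$ by symmetry of the kernel. At a further distance $\ell$, $Q[w]$ is negligible, so $w\ge w_{j+1}=N$. Thus
$$w=N\quad\text{on }[x_*+c\ell^2,\infty). \tag{19}$$

**Step 2: A lower bound on $\Gamma$.** Let $0\le x_0<x_*$, so that $v<2$. We show that
$$\Gamma\ge\Gamma_0:=\Delta\ell^{-c}. \tag{20}$$
The function $(w-v)^+$ is at most $2$ to the left of $x_*$. By (19), it is at least $N-2$ beyond $x_*+c\ell^2$. Hence $\{3\le I\le N/2\}$ is an interval of length at most $c\ell^2$. Let $x_3<x_4<x_5$ be the points where $I$ equals $3$, $4$ and $5$.

If $J(x_4)\ge6$, then $J-I\ge1$ on $[x_4,x_5]$. The first term of (16) is then at least $e^{-5}\psi(1)$, and (20) holds because $\Delta\le1$. We may therefore assume that $J\le6$ on $(-\infty,x_4]$. We bound the double integral in (16) in two ways.

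*Distant pairs.* Take $x\in[x_3,x_4]$ and $y$ with $N/4\le I(y)\le N/2$. By symmetry of $\gamma$, $J(y)\ge I(y)/2\ge N/8$. Thus
$$\Gamma\ge H(c\ell^2)\,\big(e^{-6}-e^{-N/8}\big)\frac N4\ge cN(d\ell^2)^{2-\beta}.$$

*Close pairs.* Some $\bar x\in[x_3,x_4]$ has $I'(\bar x)\ge c/\ell^2$. The function $I'$ is the convolution of $k$ with a measure of mass at most $N$. By (9), $I'\ge c/\ell^2$ within distance $1/\ell$ of $\bar x$.

Since $s>0$, we have $\mathbb P(|\zeta_1|/d\le1/(2\ell))\to1$. So $J'=\gamma*I'\ge c/\ell^2$ on $[\bar x-1/(2\ell),\bar x]$. The pairs in this interval with $1/d\le y-x\le2/d$ have area at least $c/(d\ell)$. For these pairs,
$$H(y-x)\ge c,\qquad e^{-J(x)}-e^{-J(y)}\ge\frac c{d\ell^2},\qquad I'(x)I'(y)\ge\frac c{\ell^4}.$$
Thus $\Gamma\ge cd^{-2}\ell^{-7}$.

The two bounds together prove (20).

**Step 3: The point $x_*$ is polynomially bounded.** Let $0\le x_0<x_*$. Multiply (18) by $v<2$, and use $ve^{1-v}\le1$ and (20). This gives
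$$1\le\frac4N+\theta(1-\Gamma_0)\,e^{v-v'+2\pi_\ell}.$$
The quantities $\delta$, $1/N$ and $\pi_\ell$ are all $o(\Gamma_0)$. Hence
$$w(x_0)-w(x_0-2\ell)\ge\Gamma_0/2\qquad\text{for all } 0\le x_0<x_*.$$
As $w<2$ on this interval, $x_*\le c\ell/\Gamma_0$. This bound is polynomial and does not depend on $j$. With (19), it proves (13). ∎

### F. Proofs of Theorems 3 and 2

**Proof of Theorem 3.** In an equilibrium, node $i$ does not gain by switching to $p_i=1$, and that switch raises its bill by at most $\Lambda$. Therefore
$$p_i^{1-\alpha}-1\le(\alpha-1)\Lambda q_i^{\alpha-1}.$$
Equivalently, $u_i\ge\tilde f(q_i)$, where
$$\tilde f(q)=N\big(1+(\alpha-1)\Lambda q^{\alpha-1}\big)^{-1/(\alpha-1)}\ge N(1-\Lambda q^{\alpha-1}).$$
Set $\tilde f=N$ on negative arguments. Choose $\tau$ with $\Lambda(2\tau)^{\alpha-1}=1/N$. Then $\tau$ is polynomial and $\tilde f(2\tau)\ge N-1$.

Let $w=(N-1)\mathbf 1_{[0,\infty)}$. For $x\ge-\ell$,
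$$\gamma*k*w(x)\ge(N-1)H(\ell)/2\ge cN(d\ell)^{2-\beta}.$$
Since $s<s_0$, the right side exceeds a positive power of $N$. So $Q[w]$ is negligible on $[0,\infty)$, and $w$ is a lower front for $\tilde f$, of level $N-1$ and margin $1/\ell$.

Proposition 2 gives $u_i\ge N-1$ and $-\log q_i\ge N-1-N/\ell$ outside a vanishing fraction of the nodes. The exceptional set depends on the bills only through $\Lambda$. ∎

**Proof of Theorem 2.** Here $A=1/e$ and $M=N^{1+s}$.

*Collapse for $s<s_0$.* The charge in (3) is at most $\rho^*$, which is bounded by a power of $N$. Apply Theorem 3.

*Collapse for $\nu=1$ and $s_0\le s<s_1$.* Use the front of Lemma 5. Since $\Delta d^2\ge1$,
$$\delta^2n=\Delta^2N^{1-2\kappa}d^2/C\ge N^{2\kappa}/C.$$
Proposition 2 applies. It gives $u_i=N$ and $-\log q_i\ge(1-o(1))N$.

*Collapse for $\nu<1$.* Take $b=N$ and $\delta=N^{-1/4}$. Choose a constant $v_1$ with $a(z)\ge4e^{-z}$ for $z\ge v_1$. On $[v_1,N]$, the integrand in Lemma 3 is at least $a(N)/2$. For $v\le v_1$, the integral is at least $W(v)-W(N)-2\delta$, which is at least $c$ by Lemma 2. So Lemma 3 holds with a polynomial $\sigma$, and Proposition 2 applies.

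*Efficiency.* For fixed $\varepsilon\in(0,1)$, we have $a(z)-e^{-z}\ge c$ on $(0,1-\varepsilon]$. Lemma 3 thus gives a lower front of level $1-\varepsilon$ and margin $N^{-1/4}$. By Proposition 2, it remains to find upper fronts of level arbitrarily close to $1$, with margins that tend to zero and meet its conditions.

Suppose first that $\nu>1$ and $s>s_0$. Then $\Delta$ is a negative power of $N$. Take $\delta=\max\{\sqrt\Delta,N^{-1/4}\}$. We have $W'>0$ just to the right of $1$, $W>W(1)$ on $(1,\infty)$, and $W(\infty)=0>W(1)$. So for $b=1+\varepsilon$, with $\varepsilon$ small and fixed,
$$W(v)-W(b)\ge c\min\{v-b,1\}\qquad(v\ge b).$$
The term in $\delta$ in Lemma 4 is at most $3\delta\min\{v-b,1\}$. That lemma therefore applies with $\sigma=c/N$.

Suppose finally that $\nu=1$ and $s>s_1$. Then $\Delta=N^{-1-4\kappa}$ for some $\kappa>0$. Take $\delta=N^{-1-\kappa}$ and $b=1+1/N$. Since $d^2\ge1/\Delta$,
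$$\Delta/\delta=N^{-3\kappa},\qquad\delta d^2\ge N^{3\kappa},\qquad\delta^2n\ge N^{2\kappa}/C.$$
The concave function $2\log z-z+1$ vanishes at $1$ and is positive at $3$. It is thus at least $c/N$ on $[b,3]$. On that interval, the integrand in Lemma 4 satisfies
$$e^{-z}\big(1-3\delta-e^{z-1}/z^2\big)\ge c/N.$$
Also $W(b)=O(N^{-2})$, because $W(1)=W'(1)=0$. For $3\le v\le N$, the integral is therefore at least
$$W(v)-W(b)-3\delta\ge\frac{e^{-1}-3e^{-3}}N-O(N^{-2})-3\delta\ge\frac cN.$$
Lemma 4 applies with $\sigma=c/N^2$. ∎

### G. Proof of Theorem 4

By Theorem 1, the delays outside a set of fraction $\varepsilon$ are within $c\varepsilon$ of $Ne^v/v$, uniformly over the equilibria.

To handle the exceptional nodes, let $\bar u\equiv N$. Every equilibrium satisfies
$$t_i\le\bar t_i:=\frac N{f(1)\,q_i(\bar u)}.$$
As in Appendix A, for large $d$ the Palm second moment of $\bar t_i$ is at most
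$$\frac{N^2}{f(1)^2}\exp\Big(n\int\big[(1-NK/n)^{-2}-1\big]\Big)\le\frac{N^2e^{3N}}{f(1)^2}.$$
This bound does not depend on $d$. By the ergodic theorem and the Cauchy–Schwarz inequality, the exceptional nodes contribute at most $c\sqrt\varepsilon$ to the upper average delay. Together with Proposition 1, this gives the limit $e^{v-1}/v$.

For $\nu\ge1$ and $\rho=\rho^*$, Lemma 2 gives $v=1$.

Now let $\nu<1$. A minimizer $v<N$ satisfies $v\le1+\nu$ and $A=v^{1+\nu}e^{-v}$. Hence $W(v)=e^{-v}(v/\nu-1)$. The inequality $W(v)\le W(N)\le AN^{-\nu}/\nu$ then gives
$$v\le\nu+(1+\nu)^{1+\nu}N^{-\nu}.$$
Conversely, fix $v<\nu$ and choose the price so that $A=v^{1+\nu}e^{-v}$. Then $W(v)<0$ while $W(N)\to0$, so $v$ is the unique minimizer for large $N$.

The function $e^{v-1}/v$ decreases on $(0,1)$, and its value at $v=N$ diverges. Its infimum over the attainable minimizers therefore tends to $e^{\nu-1}/\nu$. ∎
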